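# Consistent Denoisers Are Bayesian: A Second Noise Parameter Enforces Conservativeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser is *consistent* if its prediction is a martingale along its own sampler. Daras, Dagan, Dimakis and Daskalakis showed that a consistent denoiser is a posterior mean provided that its score is conservative, a hypothesis their training does not enforce. We determine when consistency itself enforces it. If every pixel has its own noise level, then every bounded consistent denoiser that ignores no pixel is the posterior mean of some prior. This requires no data and no regularity, and the levels may be arbitrarily close to equal. With any two noise parameters, every bounded consistent denoiser near the optimal denoiser of a generic data distribution is a posterior mean. With one parameter, this fails near every data distribution in dimension at least two. Both positive results are stable as the consistency loss tends to zero.

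## 1 Introduction

A diffusion model (Ho et al., 2020; Song et al., 2021) generates data by repeatedly calling a *denoiser*, a network $h$ that estimates a clean sample from a noisy one. Many uses of such a model treat $h$ as the posterior mean under some prior. Examples are computing likelihoods, exchanging one sampler for another, and solving inverse problems. A trained network, however, need not be the posterior mean under any prior.

Daras et al. (2023) proposed to train for an invariant that can be checked without data. They call $h$ *consistent* if its current prediction equals the average of its later predictions, along the sampler that $h$ itself drives. They proved that a consistent denoiser whose score is a gradient field is a posterior mean.

**The Conservativeness Challenge:** Their loss addresses only the first of these two hypotheses, and they list the second among the limitations of their work. The two look unrelated. Consistency compares predictions at different noise levels, while conservativeness asks for a symmetric Jacobian at one level. It is known that the dynamics preserve zero curl (Sarkar, 2026), but this does not supply a level at which the curl vanishes.

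**Question 1.** *Can consistency alone force a denoiser to be a posterior mean?*

**Our Approach:** We keep the consistency property and let the noise have more than one parameter. Some models already use separate noise levels for different modalities, frames or patches (Bao et al., 2023; Chen et al., 2024; Zilberstein et al., 2026). With two parameters, a sampler can lower them in either order, and a consistent denoiser must have the same average along both routes. Infinitesimally, the difference between the two averages is the curl of $h$ contracted with its second derivatives. So a sufficiently nonlinear denoiser detects its own curl. Most of our work consists of showing that the required nonlinearity is present.

**Theorem 1.1 (informal).** *Consider bounded denoisers in dimension $d\ge2$.*

1. *With one noise parameter per pixel, the consistent denoisers are exactly the posterior means given a fixed subset of the noisy pixels.*
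2. *With any two or more parameters, and for generic data, every consistent denoiser that is accurate enough on one open set at one noise level is exactly a posterior mean.*
3. *With one parameter, there are consistent, non-conservative denoisers arbitrarily close to every optimal denoiser.*

**Summary of Contributions:**

1. We classify the consistent denoisers for pixelwise noise (Theorem 3.2). It follows that all their noise schedules generate the same distribution (Corollary 3.3).
2. We show that two is the exact number of noise parameters at which consistency starts to imply conservativeness (Theorems 3.4 and 3.5).
3. We extend the positive results to approximate minimizers of the consistency loss (Theorem 4.1).
4. We bound the curl by the consistency residual, with a constant independent of the dimension (Proposition 4.2).

## 2 Background

**Noise families.** Data lie in the cube $[-1,1]^d$, and $\odot$ denotes the entrywise product. A noise level is a vector $\lambda\in(0,\infty)^d$ of inverse variances. We record the noisy image multiplied by $\lambda$:
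$$y=\lambda\odot x_0+\sqrt\lambda\odot Z,\qquad Z\sim N(0,I_d).$$
A *noise family* is a convex cone $\mathcal C\subset(0,\infty)^d$ that contains $\mathbf 1=(1,\dots,1)$ and is open in its linear span $V$. Its number of parameters is $\dim V$.

Standard diffusion uses the ray $\{\tau\mathbf 1:\tau>0\}$. Giving two groups of pixels their own levels yields two parameters. We call $\mathcal C$ *pixelwise* if $V=\mathbb R^d$. An example is $\{\lambda:\max_i\lambda_i<1.01\min_i\lambda_i\}$.

**Denoisers and samplers.** A *denoiser* is any Borel map $h:\mathbb R^d\times\mathcal C\to[-1,1]^d$. For $a\in\mathcal C$, its sampler moves from level $\lambda$ to the cleaner level $\lambda+a$ by
$$dY_s=a\odot h(Y_s,\lambda+sa)\,ds+\sqrt a\odot dB_s,\qquad Y_0=y,\quad 0\le s\le1.\tag{1}$$
By Girsanov's theorem, Eq. (1) has a weak solution that is unique in law. On the ray $\lambda=\sigma_t^{-2}\mathbf 1$, the variable $x_t=\sigma_t^2Y$ follows the usual reverse SDE. Eq. (1) is its stochastic localization form (Eldan, 2013; Montanari, 2023).

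A *schedule* is a piecewise linear path that starts at $\lambda=0$, has velocities in $\mathcal C$, and tends to infinity in every coordinate. To generate a sample, we run the sampler along a schedule from $Y=0$ and output the limit of $h(Y,\lambda)$.

**Posterior means.** For a distribution $\mu$ on the cube and a set $S\subseteq[d]$, define
$$h^{\mu,S}(y,\lambda)=\frac{\int x\,\exp\big(\sum_{i\in S}(x_iy_i-\lambda_ix_i^2/2)\big)\,\mu(dx)}{\int \exp\big(\sum_{i\in S}(x_iy_i-\lambda_ix_i^2/2)\big)\,\mu(dx)}.\tag{2}$$
This is the expected clean image given the noisy pixels in $S$. The *optimal denoiser* of $\mu$ is $h^\mu:=h^{\mu,[d]}$.

## 3 Theory

We first state the two properties of Daras et al. (2023) for a general noise family. Write $Th(y,\lambda,a)=\mathbb E\,h(Y_1,\lambda+a)$, where $Y$ solves Eq. (1).

**Property 1 (Consistency).** A denoiser $h$ is *consistent* if $h(y,\lambda)=Th(y,\lambda,a)$ for all $y\in\mathbb R^d$ and $\lambda,a\in\mathcal C$.

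On the ray, this is the martingale form of their property. The bounded martingale $h(Y,\tau\mathbf 1)$ converges, and $Y/\tau$ has the same limit. Hence $h$ is the conditional mean of its own final sample.

Throughout, $\partial_i$ means $\partial/\partial y_i$. The Jacobian and the curl are $J_{ij}=\partial_ih_j$ and $\Omega=J-J^\top$.

**Property 2 (Conservativeness).** A smooth denoiser is *conservative* if $\Omega\equiv0$. Equivalently, its score is a gradient field.

For $a\in V$, define
$$D_a=a\cdot\nabla_\lambda+\sum_i a_i\Big(h_i\partial_i+\tfrac12\partial_i^2\Big).$$
When $a\in\mathcal C$, this is the space-time generator of Eq. (1).

**Lemma 3.1.** *A denoiser is consistent if and only if it is real analytic on $\mathbb R^d\times\mathcal C$ and $D_ah=0$ for all $a\in V$. In that case each derivative of $h$ is bounded by a constant that depends only on $d$ and the order of the derivative.*

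Our first theorem assumes Property 1 and nothing else.

**Theorem 3.2 (Pixelwise noise).** *Let $\mathcal C$ be pixelwise. A denoiser $h$ is consistent if and only if $h=h^{\mu,S}$ for some $\mu$ and $S$. One can take $S=\{i:\partial_ih\not\equiv0\}$. In particular, a consistent denoiser that ignores no input pixel is conservative and equals $h^\mu$ for some $\mu$.*

A pixel is not ignored as soon as changing it changes the output at a single input. The exception is needed: $h=(\tanh y_1,\tanh y_1)$ is consistent on $\mathbb R^2$ and has nonzero curl. Boundedness is needed too. If $\Gamma+\Gamma^\top\succ0$, the field $(\Gamma+\operatorname{diag}\lambda)^{-1}y$ solves $D_ah=0$ even when $\Gamma$ is not symmetric.

**Corollary 3.3.** *Let $h$ be consistent on a pixelwise family. Then all schedules generate the same distribution $\nu$. If $h$ ignores no pixel, then $h=h^\nu$.*

So if such a model ignores no pixel and has the correct unconditional samples, it has the correct score at every input, however unlikely that input is.

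Next we ask how many parameters are needed. For a distribution $\mu$, let $\tilde\mu$ be the distribution proportional to $e^{-|x|^2/2}\mu(dx)$.

**Theorem 3.4 (Two parameters suffice).** *Let $\mathcal C$ be any noise family with $\dim V\ge2$. There is a nonzero polynomial in finitely many moments of $\tilde\mu$ such that the set $\mathcal G$ of distributions $\mu$ where it does not vanish has the following properties.*

1. *$\mathcal G$ is weakly open, and is dense in total variation.*
2. *Let $\mu^*\in\mathcal G$, let $\lambda_0\in\mathcal C$, and let $O\subset\mathbb R^d$ be a nonempty bounded open set. There is $\delta>0$ such that every consistent $h$ with*
$$\int_O|h(y,\lambda_0)-h^{\mu^*}(y,\lambda_0)|^2\,dy\le\delta$$
*equals $h^\mu$ for some $\mu$. Moreover, $\mu\to\mu^*$ weakly as the integral tends to zero.*

**Theorem 3.5 (One parameter never suffices).** *Let $\mathcal C$ be the ray and let $d\ge2$. For every $\mu^*$, the denoiser $h^{\mu^*}$ is a locally uniform limit of consistent denoisers that are conservative at no noise level. If $\mu^*$ has density $e^f$ on the cube with $f\in C^\infty(\mathbb R^d)$, the convergence can be made uniform.*

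Some restriction on $\mu^*$ is necessary in Theorem 3.4. Suppose that two groups of pixels have their own levels and are independent under $\mu^*$. Then Theorem 3.5 can be applied inside either group that has at least two pixels.

*Proof overview.* A consistent $h$ is annihilated by $D_a$ and $D_b$, and hence by their commutator. Computing the commutator gives
$$\sum_{i,j}a_ib_j\,\Omega_{ij}\,\partial_i\partial_jh=0\qquad(a,b\in V).\tag{3}$$
With one parameter this is vacuous, because $\Omega$ is antisymmetric.

For pixelwise noise, Eq. (3) says that $\Omega_{ij}\,\partial_i\partial_jh=0$. By analyticity, one of the two factors vanishes identically. If the second does and neither pixel is ignored, we differentiate the consistency equation and find that $\partial_ih_j=\partial_jh_i=0$. So $\Omega_{ij}=0$ in both cases. The Cole–Hopf transform then produces the prior.

With two parameters, Eq. (3) gives only $d$ equations for $\binom d2$ unknowns, and some unknowns may not appear in it at all. We differentiate it repeatedly, both in space and along the sampler. This gives a finite linear system for the derivatives of $\Omega$, with coefficients polynomial in the derivatives of $h$. It is then enough to exhibit one gradient field for which the system has full rank. We use a small sum of exponentials, for which the rank can be computed with the Nullstellensatz.

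For Theorem 3.5, we add a small divergence-free field to the score near zero noise and evolve it toward higher noise. Full proofs are in Appendices A and B.

## 4 Method

The theorems suggest keeping the loss of Daras et al. (2023) and drawing the noise level and the step from a family with at least two parameters. Fix a distribution $\rho$ with a positive density on $\mathbb R^d\times\mathcal C\times\{a\in\mathcal C:|a|_1<1\}$, and set
$$\mathcal L(h)=\mathbb E_{(y,\lambda,a)\sim\rho}\,\big|Th(y,\lambda,a)-h(y,\lambda)\big|^2.$$
For instance, $y$ may be a noisy data point. As in their method, two independent runs of the sampler give an unbiased estimate of the loss. No Jacobian is evaluated. Below, $\|\cdot\|$ is the norm of $L^2(\rho)$.

**Theorem 4.1 (Stability).**

1. *Let $\mathcal C$ be pixelwise. For each $\kappa>0$ there is $\varepsilon>0$ such that every denoiser with $\mathcal L(h)\le\varepsilon$ satisfies $\|h-h^{\mu,S}\|\le\kappa$ for some $\mu$ and $S$.*
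2. *Let $\dim V\ge2$ and $\mu^*\in\mathcal G$. There is $\delta>0$ with the following property. For each $\kappa>0$ there is $\varepsilon>0$ such that every denoiser with $\|h-h^{\mu^*}\|\le\delta$ and $\mathcal L(h)\le\varepsilon$ satisfies $\|h-h^\mu\|\le\kappa$ for some $\mu$.*

In part 2, $\delta$ does not depend on $\kappa$. The score error can stay fixed while the consistency loss drives the model toward the set of posterior means. By Theorem 3.5, this is false with one parameter, even at zero loss.

For smooth networks there is also an explicit bound. Write $D_i=D_{e_i}$ and $r_i=D_ih$. These residuals are the infinitesimal form of the loss, since $Th-h=\sum_ia_ir_i+o(|a|)$.

**Proposition 4.2.** *Let $\mathcal C$ be pixelwise and let $h$ be smooth. Fix $i\ne j$ and a point, and take derivatives only in $y_i,y_j,\lambda_i,\lambda_j$. Suppose that at this point the entries of $h$ and their derivatives up to order three are bounded by $K\ge1$. Suppose that the entries of $r_i,r_j$ and their derivatives up to order four are bounded by $\varepsilon$. Then, for an absolute constant $C$,*
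$$|\Omega_{ij}|^4\,|\partial_i^2h|_\infty\,|\partial_j^2h|_\infty\le CK^5\varepsilon.$$

## 5 Related Work

The closest result is the theorem of Daras et al. (2023), which assumes both properties. Daras et al. (2024) use it to train on noisy data. Kruse et al. (2026) treat other noise laws with one information level, and keep the gradient hypothesis in the Gaussian case. Lai et al. (2023) regularize with the differential form of consistency. Sarkar (2026) identifies that equation as the vector Burgers equation and proves that it preserves zero curl. Conservativeness is usually obtained by parameterizing an energy or by penalizing the asymmetry of the Jacobian (Chao et al., 2023). To our knowledge, it has not previously been derived from consistency.

Among models with several noise levels, Zilberstein et al. (2026) parameterize an energy, so their model is conservative by construction. For masked language models, Kim (2026) shows that independence of the generation order is equivalent to the vanishing of a discrete curl. In the Gaussian setting, we derive both conclusions from the martingale property.

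Question 1 has a counterpart in predictive inference. Martingale predictive rules are more general than Bayesian ones (Fong et al., 2023), and the martingale property serves as a necessary condition in tests of Bayesian behavior (Falck et al., 2024). Kallenberg (1988) showed that it becomes sufficient under stationarity. Theorem 3.2 is a converse of this kind for predictions based on Gaussian sufficient statistics, with freedom to allocate precision among the coordinates in place of stationarity.

Several of our tools are classical. Commutators give compatibility conditions for equations with several times; see Barles and Tourin (2001). Our proof of analyticity uses the parameter trick of Angenent (1990). Lemma A.1 adapts the transform of Hopf (1950) and the representation of positive temperatures of Widder (1944). For $S=[d]$ it is essentially the theorem of Daras et al. (2023). The use of the Nullstellensatz for overdetermined differential systems appears in Smith (1970).

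## 6 Conclusions and Future Work

For bounded denoisers, whether consistency implies conservativeness depends on the number of noise parameters. One is never enough when $d\ge2$. Two are enough near generic data. One per pixel is enough for every denoiser that uses all its inputs.

The results have limitations. The constants in Theorems 3.4 and 4.1 come from compactness and may depend badly on $d$. Proposition 4.2 is dimension-free, but it needs derivatives of the residual. The polynomial that defines $\mathcal G$ is too large to evaluate for images. We do not analyze optimization or discretization, and we report no experiments. It would be useful to have a polynomial rate in Theorem 4.1, and a probabilistic description of the distributions for which two parameters fail.

## A Proofs of Theorems 3.2 and 3.4

Section A.1 records some identities and states two lemmas. Section A.2 deduces the theorems, and the remaining sections prove the lemmas.

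### A.1 Preliminaries

**Differential identities.** For smooth $h$ and $f$, and for $a,b\in V$, the product rule gives
$$(D_aD_b-D_bD_a)f=(b\odot D_ah-a\odot D_bh)\cdot\nabla f+\sum_{i,j}a_ib_j\Omega_{ij}\,\partial_i\partial_jf.\tag{4}$$
The second-order terms arise as follows. Commuting $\frac12a_i\partial_i^2$ with $b_jh_j\partial_j$ produces $a_ib_j(\partial_ih_j)\partial_i\partial_j$. Exchanging $a$ and $b$ produces the other half of $\Omega_{ij}$. Taking $f=h$ and using Lemma 3.1 proves Eq. (3).

For a pixelwise family, put $H=\partial_i\partial_jh$. Then
$$\partial_i\partial_j(D_ih)=D_iH+H_i\,\partial_ih+(\partial_ih_i)H+(\partial_jh_i)\,\partial_i^2h.\tag{5}$$

**Analytic functions.** On the connected set $\mathbb R^d\times\mathcal C$, a product of analytic functions vanishes identically only if one factor does.

We also use the following consequence of Lemma 3.1, which we call *continuation*: two consistent denoisers that agree on $O\times\{\lambda_0\}$, with $O$ nonempty and open, agree everywhere. Indeed, the equations $D_ah=0$ express all derivatives in $\lambda$ through derivatives in $y$. So the two denoisers have the same Taylor series at a point.

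**Lemma A.1.** *Let $h$ be consistent and let $S\subseteq[d]$. Suppose that $\partial_ih\equiv0$ for $i\notin S$ and that $\Omega_{ij}\equiv0$ for $i,j\in S$. Then $h=h^{\mu,S}$ for some $\mu$.*

**Lemma A.2.** *Let $\dim V\ge2$. There is a polynomial $P[h]$ in finitely many spatial derivatives $\partial^\gamma h_k$, $|\gamma|\ge1$, such that:*

1. *if $h$ is consistent and $P[h]\ne0$ at one point, then $\Omega\equiv0$;*
2. *$P[\nabla\varphi](0)\ne0$ for some smooth $\varphi:\mathbb R^d\to\mathbb R$.*

### A.2 Main proof

**Proof of Theorem 3.2.** For $i\in S$, the numerator and denominator of Eq. (2) are annihilated by $\partial_{\lambda_i}+\frac12\partial_i^2$. Also, $h_i^{\mu,S}$ is the logarithmic derivative of the denominator in $y_i$. The quotient rule gives $D_ih^{\mu,S}=0$. For $i\notin S$ the same equation is trivial. So $h^{\mu,S}$ is consistent, on every noise family.

Conversely, let $h$ be consistent and set $S=\{i:\partial_ih\not\equiv0\}$. A bounded function that is affine in $y_i$ does not depend on $y_i$. Hence $\partial_i^2h\not\equiv0$ for every $i\in S$.

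Suppose that $\Omega_{ij}\not\equiv0$ for some $i,j\in S$. Eq. (3) with $a=e_i$ and $b=e_j$ gives $\Omega_{ij}H\equiv0$, so $H\equiv0$. Eq. (5) becomes $(\partial_jh_i)\,\partial_i^2h\equiv0$, so $\partial_jh_i\equiv0$. Exchanging $i$ and $j$ gives $\partial_ih_j\equiv0$. Thus $\Omega_{ij}\equiv0$, a contradiction. Lemma A.1 completes the proof. ∎

**Proof of Corollary 3.3.** Write $h=h^{\mu,S}$ and fix a schedule. Let $X\sim\mu$, and for $i\in S$ let $Y_i'=\lambda_iX_i+B_i(\lambda_i)$, with Brownian motions independent of each other and of $X$. By Bayes' rule, the mean of $X$ given the past of $Y'$ is $h(Y',\lambda)$.

The innovation theorem (Liptser and Shiryaev, 2001, Chapter 7) states that a bounded drift may be replaced by its conditional mean given the observed past, with a new Brownian motion driving the equation. So $Y'$ has the law of the $S$-coordinates of the sampler. The whole path of $Y'$ generates the same $\sigma$-field as $(X_S,B)$. By martingale convergence, the output has the law of $\mathbb E[X\mid X_S]$. This law does not depend on the schedule, and it equals $\mu$ when $S=[d]$. ∎

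**Proof of Theorem 3.4.** Set $\mathcal G=\{\mu:P[h^\mu](0,\mathbf 1)\ne0\}$. The spatial derivatives of $h^\mu$ at $(0,\mathbf 1)$ are the cumulants of $\tilde\mu$. Up to any fixed order, moments and cumulants are related by a polynomial bijection with polynomial inverse. By part 2 of Lemma A.2, $P[h^\mu](0,\mathbf 1)$ is therefore a nonzero polynomial in finitely many moments of $\tilde\mu$. In particular, $\mathcal G$ is weakly open.

The moment vectors of distributions on the cube form a convex set. It has nonempty interior, because monomials are linearly independent on the cube. So $\mathcal G$ contains some $\nu$. For any $\mu$, our polynomial restricted to the segment $(1-s)\tilde\mu+s\tilde\nu$ has finitely many zeros. The map $\mu\mapsto\tilde\mu$ is a homeomorphism in total variation, so $\mathcal G$ is dense.

For part 2, let $h_n$ be consistent denoisers whose error integrals tend to zero. By Lemma 3.1 and Arzelà–Ascoli, every subsequence has a further subsequence that converges locally uniformly with all derivatives. The limit is bounded and solves $D_ah=0$, so it is consistent by Itô's formula. By continuation it equals $h^{\mu^*}$. Hence $P[h_n](0,\mathbf 1)\ne0$ for large $n$, and Lemmas A.2 and A.1 give $h_n=h^{\mu_n}$. Since the sequence was arbitrary, a suitable $\delta$ exists.

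Any weak limit point $\mu'$ of $\mu_n$ satisfies $h^{\mu'}=h^{\mu^*}$. Then $\tilde\mu'$ and $\tilde\mu^*$ have the same Laplace transform, so $\mu'=\mu^*$. ∎

### A.3 Proof of Lemma 3.1

A bounded smooth solution of $D_ah=0$ is consistent, by Itô's formula. We prove the converse in three steps.

**Continuity.** For any denoiser, Girsanov's theorem gives
$$Th(y,\lambda,a)=\mathbb E\big[\mathcal E\,h(y+\sqrt a\odot B_1,\lambda+a)\big].\tag{6}$$
Here $\mathcal E$ is the stochastic exponential, at time one, of $\int\big(\sqrt a\odot h(y+\sqrt a\odot B_s,\lambda+sa)\big)\cdot dB_s$. It satisfies $\mathbb E(\mathcal E-1)^2\le e^{|a|_1}-1$.

Let $A_rh(y,\lambda)$ be the average of $\mathbb E\,h(y+\sqrt a\odot B_1,\lambda+a)$ over $a$ uniform in $\{a\in\mathcal C:|a|_1<r\}$. For $r\le1$, Eq. (6) gives the pointwise bound
$$|h-A_rh|_\infty\le2\sqrt r+\operatorname{avg}_a|h-Th|_\infty.\tag{7}$$
Extend $h$ by zero outside $\mathcal C$. Then $A_r$ is convolution with a fixed probability density on $\mathbb R^d\times V$. So $A_rh$ has a modulus of continuity that does not depend on $h$. By Eq. (7), a consistent $h$ is a uniform limit of continuous functions.

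**An analytic solution.** Let $f:\mathbb R^d\to[-1,1]^d$ be continuous. For $(a,z)$ in a small complex neighborhood $\mathcal N$ of $(\mathbf 1,0)\in\mathbb C^{2d}$, put
$$G_s(y)=\prod_k(2\pi sa_k)^{-1/2}\exp\Big(-\frac{(y_k+sz_k)^2}{2sa_k}\Big),$$
and consider the equation
$$u(s)=G_s*f+\int_0^sG_{s-r}*\Big(\sum_ka_ku_k\partial_ku\Big)(r)\,dr.$$
Uniformly over $\mathcal N$ and $s\le1$, both $|G_s|$ and $\sqrt s\,|\nabla G_s|$ are at most $Cs^{-d/2}e^{-c|y|^2/s}$.

Use the norm $\sup_{s\le2\theta,\,y}(|u|+\sqrt s\,|\nabla u|)$. The first term has norm at most $C$, and the bilinear map in the second has norm at most $C\sqrt\theta$. For a small $\theta=\theta(d)$, Picard iteration therefore converges, uniformly over $\mathcal N$. Each iterate is holomorphic in $(a,z)$. So the limit $u_{a,z}(s,y)$ is holomorphic and uniformly bounded on $\mathcal N$.

For real parameters and $c$ near $1$, every iterate satisfies $u_{ca,z}(s,y)=u_{a,0}(cs,y+sz)$. Hence $u=u_{a,0}$ is analytic in $(s,y)$ for $0<s<2\theta$. It is a classical solution of
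$$\partial_su=\sum_ka_k\big(u_k\partial_k+\tfrac12\partial_k^2\big)u,\tag{8}$$
and $u(s)\to f$ locally uniformly as $s\to0$.

**Identification.** Fix $\lambda\in\mathcal C$, and put $\lambda'=\lambda+\theta\mathbf 1$ and $f=h(\cdot,\lambda')$. For $a\in V$ near $\mathbf 1$, let $v(s)=h(\cdot,\lambda'-sa)$ for $0\le s\le\theta$. Run the sampler from $(y,\lambda'-sa)$ to level $\lambda'$ with velocity $a$, and apply Itô's formula to $u(s-r,Y_r)$. Consistency gives $\mathbb Ef(Y_s)=v(s,y)$, so
$$v(s,y)-u(s,y)=\mathbb E\int_0^s\sum_ka_k\big[(v_k-u_k)\partial_ku\big](s-r,Y_r)\,dr.$$
Thus $\sup_y|v(s)-u(s)|\le C\int_0^sr^{-1/2}\sup_y|v(r)-u(r)|\,dr$, and Grönwall's lemma gives $v=u$. Consequently,
$$h\big(y+\theta z,\ \lambda+\theta(\mathbf 1-a)\big)=u_{a,z}(\theta,y).$$
This proves analyticity, and Cauchy's estimates give the derivative bounds. Eq. (8) gives $D_{\mathbf 1}h=0$ at $\lambda$. The same argument with $\lambda'=\lambda+\theta a$ gives $D_ah=0$ at $\lambda$ for all $a\in V$ near $\mathbf 1$. Linearity in $a$ extends this to $V$. ∎

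### A.4 Proof of Lemma A.1

Restrict $h$ to the ray $\lambda=\tau\mathbf 1$, where it is a function of $(y_S,\tau)$. By assumption, $h_S=\nabla\varphi$ for a smooth $\varphi$. The equation $D_{\mathbf 1}h_S=0$ says that $\partial_\tau\varphi+\frac12\Delta\varphi+\frac12|\nabla\varphi|^2$ has zero gradient. After adding a function of $\tau$ to $\varphi$, we may assume that this expression vanishes.

Run the sampler from $y$ at $\tau=1$, and let $Y$ be its state at $\tau=1+t$. By Itô's formula, the Girsanov density of its $S$-coordinates with respect to Brownian motion is $e^{\varphi(Y_S,1+t)-\varphi(y_S,1)}$. Comparing the starting points $y$ and $0$, we get, for bounded $f$,
$$e^{\varphi(y_S,1)-\varphi(0,1)}\,\mathbb E_yf(Y_S)=\mathbb E_0\Big[f(Y_S)\exp\Big(\frac{y_S\cdot Y_S}{t}-\frac{|y_S|^2}{2t}\Big)\Big].$$

Under $\mathbb P_0$, the bounded martingale $h(Y,(1+t)\mathbf 1)$ converges almost surely to some $X$ in the cube. The vector $Y/t$ is the time average of this martingale plus $B_t/t$. So $Y/t\to X$, and the exponentials are uniformly integrable for $t\ge1$.

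Take $f=1$ and $f=h(\cdot,(1+t)\mathbf 1)$, divide the two identities, and let $t\to\infty$. By consistency,
$$h(y,\mathbf 1)=\frac{\mathbb E_0[Xe^{y_S\cdot X_S}]}{\mathbb E_0[e^{y_S\cdot X_S}]}.$$
The right side is $h^{\mu,S}(y,\mathbf 1)$ for $\mu\propto e^{|x_S|^2/2}\operatorname{Law}(X)$. Both denoisers are consistent, so continuation gives $h=h^{\mu,S}$. ∎

### A.5 Proof of Lemma A.2

Fix $b\in V$ that is not a multiple of $\mathbf 1$, and write $D=D_{\mathbf 1}$. Call a pair $i<j$ *split* if $b_i\ne b_j$, and *tied* otherwise. Let $U$ and $W$ collect the split and the tied entries of $\Omega$. In matrix products, $W$ denotes the antisymmetric matrix with these tied entries and zeros elsewhere. If there are no tied pairs, everything below that concerns $W$ is omitted.

**Step 1: a finite linear system.** For consistent $h$, Eq. (3) gives
$$C_k:=\sum_{i<j\text{ split}}(b_j-b_i)\,U_{ij}\,\partial_i\partial_jh_k=0\qquad(k\in[d]).$$
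Since $\Omega$ is a curl, for each tied pair $i<j$ and each $k$ with $b_k\ne b_i$ we also have
$$B_{ijk}:=\partial_k\Omega_{ij}+\partial_i\Omega_{jk}+\partial_j\Omega_{ki}=0.$$
The first term is a derivative of $W$, and the other two are derivatives of $U$.

We use the rules
$$\begin{aligned}D(fg)&=fDg+gDf+\nabla f\cdot\nabla g,\\ D\partial^\beta f&=\partial^\beta Df-\sum_{0\ne\gamma\le\beta}\tbinom\beta\gamma\,\partial^\gamma h\cdot\nabla\partial^{\beta-\gamma}f,\\ Dh&=0,\qquad D\Omega=-\Omega J-J^\top\Omega.\end{aligned}\tag{9}$$
The last one follows from $DJ=-J^2$. Expand $\partial^\gamma D^\nu C_k$ by these rules, treating the derivatives of $h$, $U$ and $W$ as separate symbols. The result is linear in the spatial derivatives of $U$ and $W$. Its coefficients are polynomials in the spatial derivatives of $h$ of positive order.

Give $\partial^\beta U$ weight $|\beta|$ and $\partial^\beta W$ weight $|\beta|+1$. Then $C_k$ has weight zero, and each application of $\partial_i$ or $D$ raises the largest weight by at most one. Fix an integer $N$, to be chosen in Step 4. The equations
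$$\partial^\gamma D^\nu C_k=0\quad(|\gamma|+\nu\le N),\qquad\partial^\gamma B_{ijk}=0\quad(|\gamma|\le N-2)$$
form a linear system $M[h]\,z=0$, where $z$ lists all derivatives of weight at most $N$.

Define $P=\det(M^\top M)$. If $P[h]\ne0$ at a point, then $z=0$ near that point, and $\Omega\equiv0$ by analyticity. This proves part 1. For part 2, we must find a gradient field for which $M$ has full column rank.

**Step 2: a small-amplitude limit.** Let $L=d^2+4(d+1)$. Choose $\eta_1,\dots,\eta_L\in\mathbb R^d$ whose coordinates are algebraically independent over the field $\mathbb Q(b)$. We evaluate $M$ at $y=0$ on the gradient field
$$\delta\sum_l\eta_lE_l,\qquad E_l=e^{\eta_l\cdot y}.$$
Replace $W$ by $W/\delta$, divide the rows that come from $C_k$ by $\delta$, and multiply those that come from $B_{ijk}$ by $\delta$. This does not change the rank. We show that the resulting matrix has a limit as $\delta\to0$, and that the limit has full column rank.

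A monomial scales as $\delta$ to the number of its $h$-factors, less one if it contains $W$. The rules (9) never lower this exponent, so the limit exists. Discard the terms that raise the exponent. What remains is the product rule, together with
$$D\partial^\beta=\partial^\beta D,\qquad Dh=0,\qquad DW=0,\qquad DU=R(J)W,$$
where $R(J)W$ is the split part of $-WJ-J^\top W$. These reduced rules are multilinear in the derivatives of $h$. We may therefore compute with $DE_l=0$ and $DU=\sum_mE_mR_mW$, where $R_m=R(\eta_m\eta_m^\top)$.

Represent a row $\Phi(\partial)\cdot U+\Psi(\partial)\cdot W$ by the pair $(\Phi,\Psi)$ of vector polynomials in $\xi\in\mathbb R^d$. We must show that the limit rows span all pairs with $\deg\Phi\le N$ and $\deg\Psi\le N-1$. Put
$$Q(\eta)=\big((b_j-b_i)\eta_i\eta_j\big)_{i<j\text{ split}},$$
where $\eta_i,\eta_j$ are coordinates of the argument, and put
$$u_{lm}=\xi+\eta_l+\eta_m,\qquad w_{lm}=\xi\cdot(\eta_l+\eta_m)+\eta_l\cdot\eta_m.$$
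The reduced rules act as follows.

- On a term $E_l\,\Phi(\partial)\cdot U$, the operator $\partial$ multiplies $\Phi$ by $\xi+\eta_l$. The operator $D$ multiplies it by $\xi\cdot\eta_l$ and adds $\sum_mE_lE_m\,\Phi(\partial+\eta_m)\cdot R_mW$.
- On a term $E_lE_m\,\Psi(\partial)\cdot W$, the operators $\partial$ and $D$ multiply $\Psi$ by $u_{lm}$ and $w_{lm}$, respectively.

Let $c\in\mathbb R^d$, and let $F(u,w)$ be a polynomial on $\mathbb R^d\times\mathbb R$ of degree at most $N$. Summing a geometric progression shows that the limit row of $F(\partial,D)\sum_kc_kC_k$ is
$$\begin{aligned}\Phi&=\sum_l(c\cdot\eta_l)\,F(\xi+\eta_l,\ \xi\cdot\eta_l)\,Q(\eta_l),\\ \Psi&=\sum_{l,m}(c\cdot\eta_l)\,\frac{F(u_{lm},w_{lm})-F(u_{lm},w_{lm}-\xi\cdot\eta_m)}{\xi\cdot\eta_m}\,R_m^\top Q(\eta_l).\end{aligned}\tag{10}$$

**Step 3: three kinds of rows.** Define the affine functions
$$g_p=w-(u-\eta_p)\cdot\eta_p,\qquad g_{pq}=w-(u-\eta_p-\eta_q)\cdot(\eta_p+\eta_q)-\eta_p\cdot\eta_q.$$
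Substitution gives
$$g_p(\xi+\eta_l,\xi\cdot\eta_l)=\ell_{lp}:=(\xi-\eta_p)\cdot(\eta_l-\eta_p),$$
$$g_l(u_{lm},w_{lm}-\xi\cdot\eta_m)=0,\qquad g_{lm}(u_{lm},w_{lm})=0.$$
In particular $\ell_{ll}=0$. Also, if $g_l$ divides $F$, the quotient in Eq. (10) equals $(F/g_l)(u_{lm},w_{lm})$.

Fix $l\ne m$, and choose $c$ with $c\cdot\eta_l=1$ and $c\cdot\eta_m=0$. Let $G$ be a polynomial.

(a) Take $F=G(u-\eta_l)\prod_{p\ne l,m}g_p$. Only the index $l$ contributes to $\Phi$, and
$$\Phi=G\,\alpha_{lm}\,Q(\eta_l),\qquad\alpha_{lm}=\prod_{p\ne l,m}\ell_{lp}.$$

(b) Take $F=G(u-\eta_l-\eta_m)\prod_{p\ne m}g_p\prod_{\{p,q\}\ne\{l,m\}}g_{pq}$. The last product is over unordered pairs, with $p=q$ allowed. Then $\Phi=0$, only the ordered pair $(l,m)$ contributes to $\Psi$, and
$$\Psi=G\,\beta_{lm}\,R_m^\top Q(\eta_l),\qquad\beta_{lm}=\Big(\prod_{p\ne l,m}g_p\prod_{\{p,q\}\ne\{l,m\}}g_{pq}\Big)(u_{lm},w_{lm}).$$

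(c) The rows from $B_{ijk}$ give $\Phi=0$ and $\Psi=G\,\xi_k\,e_{ij}$, where $e_{ij}$ is the coordinate vector of the tied pair.

In (a), every $G$ with $\deg\Phi\le N$ is allowed. In (b) and (c), every $G$ with $\deg\Psi\le N-1$ is allowed.

**Step 4: these rows span.** We use the following fact. Let $f_1,\dots,f_r$ be real homogeneous polynomials and let $v_1,\dots,v_r\in\mathbb R^n$. Suppose that at every nonzero complex point, the $v_i$ with $f_i\ne0$ span $\mathbb R^n$. Then every homogeneous vector polynomial of large enough degree has the form $\sum_iG_if_iv_i$, with real homogeneous $G_i$ of the matching degrees.

To see this, consider the products $\prod_{i\in I}f_i$ over all sets $I$ for which $(v_i)_{i\in I}$ spans. Each such product, times any vector, has the required form. These products have no common zero outside the origin. By Hilbert's Nullstellensatz, the ideal they generate contains all homogeneous polynomials of large degree. Taking real parts gives real coefficients.

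Homogenize each affine factor of $\alpha_{lm}$ and $\beta_{lm}$ with a new variable $\xi_0$. Thus $\ell_{lp}=(\xi-\xi_0\eta_p)\cdot(\eta_l-\eta_p)$. Fix $(\xi,\xi_0)\in\mathbb C^{d+1}\setminus\{0\}$. We verify the spanning hypothesis at this point.

*Discarding a few indices.* For $I\subset[L]$, let $t(I)$ be the transcendence degree of $(\xi,\xi_0)$ over $\mathbb Q(b,\eta_l:l\in I)$. Start from $I=\emptyset$. As long as adding at most four indices lowers $t(I)$, add them. Since $t(\emptyset)\le d+1$, this stops with $|I|\le4(d+1)$.

Call the remaining indices *free*. There are at least $d^2$ of them. By additivity of transcendence degree, the coordinates of any four free vectors $\eta_l$ are algebraically independent over $\mathbb Q(b,\xi,\xi_0,\eta_p:p\in I)$. Each factor of $\alpha_{lm}$ or $\beta_{lm}$ involves at most four indices. So a factor cannot vanish if it is a nonzero polynomial in some of its free vectors, with its other arguments held fixed.

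*Rows (a).* For free $l$ and $p\ne l$, the factor $\ell_{lp}$ vanishes only if $\xi=\xi_0\eta_p$. This holds for at most one $p$. So each free $l$ has an $m\ne l$ with $\alpha_{lm}\ne0$.

Let $n\le d^2$ be the number of split pairs. The entries of $Q$ are linearly independent polynomials. Hence the determinant of any $n$ of the vectors $Q(\eta_l)$ is a nonzero polynomial over $\mathbb Q(b)$, and it does not vanish at our choice of vectors. So the $Q(\eta_l)$ with $l$ free span.

*Rows (b) and (c).* If $\xi=\xi_0\eta_p$ for some $p$, then every $\xi_k$ is nonzero, and the rows (c) already give all the $e_{ij}$.

Otherwise, let $l\ne m$ be free. We claim that $\beta_{lm}\ne0$. A factor $g_p$ or $g_{pq}$ whose indices avoid $l$ and $m$ has the form
$$\xi\cdot(\eta_l+\eta_m-\zeta)+\xi_0\big(\eta_l\cdot\eta_m-(\eta_l+\eta_m)\cdot\zeta+\zeta_0\big),$$
where $\zeta$ and $\zeta_0$ do not involve $\eta_l$ or $\eta_m$. This is a nonzero polynomial in $(\eta_l,\eta_m)$, because $(\xi,\xi_0)\ne0$. The remaining factors are $g_{lq}$ with $q\ne m$ and $g_{mq}$ with $q\ne l$. At $(u_{lm},w_{lm})$ they equal $\ell_{mq}$ and $\ell_{lq}$, which are nonzero. This proves the claim.

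It remains to show that the vectors $R_m^\top Q(\eta_l)$, for free $l\ne m$, span. Suppose that $W$ is orthogonal to $R(\eta'\eta'^\top)^\top Q(\eta)$ for all $\eta,\eta'\in\mathbb R^d$. Then $R(J)W=0$ for every symmetric $J$. Given a tied pair $i<j$, choose $k$ with $b_k\ne b_i$ and take $J=e_je_k^\top+e_ke_j^\top$. The $(i,k)$ entry of $WJ+JW$ is $W_{ij}$. Hence $W=0$.

Let $n'$ be the number of tied pairs. Since $2n'\le d^2$, we can choose $n'$ disjoint pairs $(l,m)$ of free indices. By the previous paragraph, the determinant of the corresponding vectors $R_m^\top Q(\eta_l)$ is a nonzero polynomial over $\mathbb Q(b)$. So these vectors span.

*Conclusion.* Take $N$ large, apply the fact above, and set $\xi_0=1$. The rows (b) and (c) span all pairs $(0,\Psi)$, and the rows (a) supply every $\Phi$. The limit matrix has full column rank, and therefore so does $M$ for small $\delta\ne0$. ∎

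## B Other proofs

### B.1 Proof of Theorem 3.5

Distributions with densities $e^f$, $f$ smooth, are weakly dense. By Eq. (2), weak convergence of $\mu$ implies locally uniform convergence of $h^\mu$. So it suffices to treat such densities.

Use the variables $t=1/\tau$ and $x=ty$, and the score $s=(h-x)/t$. The equation $D_{\mathbf 1}h=0$ becomes
$$\partial_ts=(s\cdot\nabla)s+\tfrac12\Delta s,$$
and the sampler runs toward smaller $t$ with drift $s$. Let $h^*$ and $s^*$ belong to $\mu^*$. Then $\nabla s^*=t^{-2}\operatorname{Cov}(x_0\mid x_t=x)-t^{-1}I$.

Choose $\kappa>0$ with $\nabla^2f\preceq\kappa I$ on the cube. We use the inequality of Brascamp and Lieb (1976): a density $e^{-\psi}$ on a convex set with $\nabla^2\psi\succeq cI$, $c>0$, has covariance at most $c^{-1}I$. It gives $\nabla s^*\preceq2\kappa I$ for $t\le1/(2\kappa)$. For larger $t$, boundedness of the cube gives $\nabla s^*\preceq(d/t^2-1/t)I$. Write both bounds as $\nabla s^*\preceq m(t)I$.

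**Construction.** Since $d\ge2$, there is a nonzero smooth divergence-free field $w_0$, compactly supported in the open cube, with $|w_0|\le\varepsilon$. Let $K$ be a compact neighborhood of its support inside the open cube. The noisy density converges to $e^f$ in $C^2(K)$ as $t\to0$. So $s^*$ and $\nabla s^*$ are bounded on $K\times(0,1]$.

For large $n$, the field $h^*(\cdot,1/n)+w_0/n$ therefore takes values in the cube. Evolve it toward larger $t$ using Eq. (8). The solution is a martingale along its own sampler, so it stays in the cube and the local construction can be iterated. This gives a field $h_n$ that is consistent for $t\ge1/n$. Let $s_n$ be its score.

**Closeness.** The difference $w_n=s_n-s^*$ is bounded on compact time intervals and solves
$$\partial_tw_n=(s_n\cdot\nabla)w_n+\tfrac12\Delta w_n+(\nabla s^*)w_n.$$
By Itô's formula, $\exp\big(-2\int_{1/n}^tm\big)|w_n|^2$ is a submartingale along the sampler of $h_n$. Hence
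$$|w_n(x,t)|\le\varepsilon\exp\int_{1/n}^tm\le C\varepsilon\min(1,1/t),$$
where $C$ depends only on $\mu^*$. So $|h_n-h^*|\le C\varepsilon$. By the derivative bounds of Section A.3, a subsequence converges to a consistent denoiser $h$ with $|h-h^*|\le C\varepsilon$.

**Nonzero curl.** Start the sampler of $h_n$ at $(x,t)$, with $x\in\operatorname{supp}w_0$ and $1/n\le t\le1$. Stop it when it leaves $K$ or reaches time $1/n$. Until then, the drifts of the state and of $w_n$ are bounded uniformly in $n$. So the mean squared displacement and the probability of leaving $K$ are both $O(t)$. Optional stopping gives $w_n(x,t)=w_0(x)+O(\sqrt t)$, uniformly in $n$ and $x$.

The score $s$ of the limit thus satisfies $\int(s-s^*)\cdot w_0\,dx>0$ for small $t$. Gradient fields, including $s^*$, are orthogonal to $w_0$. Hence $s$ is not a gradient at these levels.

Finally, suppose that $\Omega$ vanished at some level. The equation $D\Omega=-\Omega J-J^\top\Omega$ would make all its derivatives vanish there. Analyticity would then give $\Omega\equiv0$, a contradiction. ∎

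### B.2 Proof of Theorem 4.1

We claim that if $\mathcal L(h_n)\to0$, then a subsequence of $h_n$ converges almost everywhere to a consistent denoiser.

The defects $h_n-Th_n$ are uniformly bounded and tend to zero in $\rho$-measure. After passing to a subsequence, they tend to zero almost everywhere. For each fixed $r$, the functions $A_rh_n$ are bounded and equicontinuous. Eq. (7) then shows that $h_n$ is precompact in $L^1_{\rm loc}$. Pass to a further subsequence with $h_n\to h$ almost everywhere.

In the limit, Eq. (7) gives $|h-A_rh|_\infty\le2\sqrt r$ almost everywhere. So the continuous functions $A_rh$ converge uniformly as $r\to0$, and we may take $h$ to be continuous.

By Fubini's theorem, the following holds for almost every $(\lambda,a)$. We have $h_n\to h$ almost everywhere on $\mathbb R^d\times\{\lambda+sa:0\le s\le1\}$, and also on $\mathbb R^d\times\{\lambda+a\}$. For such pairs, the integrands in Eq. (6) converge in probability and are bounded in $L^2$. Hence $Th_n\to Th$, and $h=Th$ almost everywhere on $\{|a|_1<1\}$.

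Both sides of this identity are continuous, again by Eq. (6), so it holds everywhere on that set. The Markov property extends it to all $a\in\mathcal C$. This proves the claim.

Suppose that part 1 fails for some $\kappa$. Take counterexamples with losses tending to zero. By the claim and Theorem 3.2, a subsequence converges in $L^2(\rho)$ to some $h^{\mu,S}$, a contradiction.

For part 2, the compactness argument for Theorem 3.4 applies unchanged with $\|h-h^{\mu^*}\|$ in place of the integral over $O$. It gives $\delta>0$ such that every consistent denoiser within distance $\delta$ of $h^{\mu^*}$ equals some $h^\mu$. The same argument by contradiction now completes the proof. ∎

### B.3 Proof of Proposition 4.2

Write $\omega=\Omega_{ij}$, $H=\partial_i\partial_jh$ and $E=\omega H$. All bounds below are entrywise, with absolute constants. Eq. (4) gives
$$E=D_ir_j-D_jr_i-(r_i)_j\,\partial_jh+(r_j)_i\,\partial_ih.$$
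So $E$ and its derivatives up to order two are $O(K\varepsilon)$. For a derivative $\partial$ in any of the four variables,
$$\omega^2\partial H=\omega\,\partial E-E\,\partial\omega=O(K^2\varepsilon),$$
$$\omega^3\partial^2H=\omega^2\partial^2E-2(\partial\omega)\,\omega^2\partial H-\omega E\,\partial^2\omega=O(K^3\varepsilon).$$
Multiplying Eq. (5) by $\omega^3$ and inserting these bounds gives
$$|\omega|^3\,|\partial_jh_i|\,|\partial_i^2h|_\infty=O(K^4\varepsilon).$$
The same bound holds with $i$ and $j$ exchanged. Multiply the first by $|\partial_j^2h|_\infty\le K$ and the second by $|\partial_i^2h|_\infty\le K$, and add them. The proposition follows from $|\omega|\le|\partial_jh_i|+|\partial_ih_j|$. ∎
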